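# A Short Proof of Broyden's Error-norm Theorem for Double-rank Minimization Algorithms

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of Broyden's inequality for the matrix error of his class of minimization algorithms. As in the original, the function is a strictly convex quadratic, the line search is exact and the iteration matrix is symmetric and non-singular, but the parameter of the class is arbitrary.

## 1. Introduction

Broyden (1967, 1970a) studied a class of algorithms for minimizing a function $F(x)$ with gradient $f(x)$. We consider one iteration and use the subscript 1 for quantities at its end. Given a symmetric matrix $H$, the algorithm forms

$$p=-Hf,\qquad x_1=x+tp,\qquad y=f_1-f, \tag{1.1}$$

where $t$ is found by an exact line search, so that $p^Tf_1=0$. The matrix is then updated by

$$H_1=H+\alpha t\,pp^T-\beta t\,(py^TH+Hyp^T)-\gamma\,Hyy^TH. \tag{1.2a}$$

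Here $\beta$ is arbitrary, and $\alpha$ and $\gamma$ are determined by

$$\alpha\,p^Ty-\beta\,y^THy=1,\qquad \beta t\,p^Ty+\gamma\,y^THy=1. \tag{1.2b}$$

The update is said to be *defined* if $p^Ty$ and $y^THy$ are non-zero. The choice $\beta=0$ gives the Davidon–Fletcher–Powell (DFP) algorithm. The choice $\beta=1/(tp^Ty)$, for which $\gamma=0$, gives the new algorithm of Broyden (1970b), now called BFGS.

Multiplying (1.2a) by $y$ and using (1.2b) gives $H_1y=Hy+tp-Hy$. Thus every member of the class satisfies

$$H_1y=tp,\qquad H_1-H\ \text{ is symmetric with columns in }\operatorname{span}\{p,Hy\}. \tag{1.3}$$

Our proof of the main theorem uses nothing else about the update.

For that theorem $F$ is the quadratic

$$F(x)=F(x^*)+\tfrac12(x-x^*)^TA(x-x^*), \tag{1.4}$$

with $A$ symmetric and positive definite. Let $B$ be the positive definite square root of $A$, and put

$$e=x-x^*,\qquad z=Be,\qquad K=BHB,\qquad E=K-I,\qquad q=Kz/\|Kz\|. \tag{1.5}$$

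If $q$ is not an eigenvector of $K$, let $q_1$ be a unit vector orthogonal to $q$ in the plane spanned by $q$ and $Kq$, and put

$$\eta=q_1^T(K_1-K)q_1. \tag{1.6}$$

Apart from the sign of $q_1$, which is immaterial, these are the quantities of Broyden (1970b); see his equations (1.5a) and (2.18). The norm $\|\cdot\|$ is Euclidean, so that for a matrix its square is the sum of the squares of the entries in any orthonormal basis.

Broyden's main result (1970b, Theorem 2) bounds $\|E_1\|$ in terms of $\|E\|$ and $\eta$. His proof takes an explicit formula for $K_1$ and a recurrence for the search directions from his earlier paper, and then expands a trace. The shortest later route known to us starts from the product form of the BFGS update, which gives $E_1=PEP$ with $P=I-qq^T$. This belongs to the least-change view of the update (Goldfarb, 1970; Dennis & Moré, 1977; Gower & Richtárik, 2017), and is used in dual form by Jin & Mokhtari (2020, Lemmas 3.3 and 4.1). A further calculation is needed to extend it to the whole class.

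The ingredients of our argument are not new. The plane of $q$ and $q_1$, the division into cases according as $q$ is or is not an eigenvector, and the identity (2.5) below are Broyden's. Forsgren & Odland (2015, Theorem 3.6) characterize the class on quadratics by conditions of the type (1.3), in Hessian form. Our contribution is the observation that the theorem can be read off from (1.3) without computing the update.

In Section 2 we give the proof, together with Broyden's stability theorem and his corollary for the BFGS algorithm. Section 3 contains two examples. In Section 4 we compare the proof with the projection argument and examine the sense in which the BFGS algorithm is unique.

## 2. The New Proof

We begin with stability. The argument is essentially the standard one, and it is needed only in order to apply the corollary at successive iterations.

**THEOREM 1.** *Let $F$ be differentiable, $H$ positive definite, $f\neq0$, $t>0$ and $p^Tf_1=0$. Then the BFGS update is defined and $H_1$ is positive definite.*

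*Proof.* We have $p^Ty=f^THf>0$, so $y\ne0$ and $y^THy>0$. Every vector may be written as $u+\lambda y$ with $p^Tu=0$. Since $\gamma=0$, each term of $H_1-H$ has $p$ as its left factor or $p^T$ as its right factor, and hence $u^TH_1u=u^THu$. With $H_1y=tp$ this gives

$$(u+\lambda y)^TH_1(u+\lambda y)=u^THu+\lambda^2t\,p^Ty,$$

which is positive unless $u=0$ and $\lambda=0$. ∎

We now come to the main theorem, in which $H$ need not be positive definite.

**THEOREM 2** (Broyden, 1970b). *Let an iteration (1.1), (1.2), with an exact line search and any value of $\beta$, be applied to the quadratic (1.4). Suppose that $H$ is symmetric and non-singular and that the update is defined. Then at least one of the following holds:*

(a) $e_1=0$;

(b) *$q$ is not an eigenvector of $K$, and*

$$\|E_1\|^2<\|E\|^2+\eta(\eta+2q_1^TEq_1). \tag{2.1}$$

*Proof.* Since $f=Bz$ we have $Bp=-Kz$. As $y=tAp$ is non-zero, it follows that $tBp=\sigma q$ and $y=\sigma Bq$ for some $\sigma\ne0$. The step and the line search therefore give

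$$z_1=z+\sigma q,\qquad q^Tz_1=0, \tag{2.2}$$

and (1.3) becomes

$$E_1q=0,\qquad E_1-E\ \text{ is symmetric with columns in }\operatorname{span}\{q,Kq\}. \tag{2.3}$$

If $q$ is an eigenvector of $K$, then $z=K^{-1}(Kz)$ is a multiple of $q$. Hence $z_1=0$ by (2.2), and (a) holds.

Otherwise, write $E$ and $E_1$ in an orthonormal basis beginning with $q,q_1$. By (2.3) they agree outside their leading $2\times2$ blocks, and by (2.3) and (1.6) these blocks are respectively

$$\begin{bmatrix}a&b\\ b&c\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}0&0\\ 0&c+\eta\end{bmatrix}. \tag{2.4}$$

Here $c=q_1^TEq_1$, and $b=q_1^TKq\neq0$ because $Kq$ is not a multiple of $q$. Summing the squares of the entries, we obtain

$$\|E_1\|^2-\|E\|^2=\eta(\eta+2c)-a^2-2b^2, \tag{2.5}$$

and (2.1) follows. ∎

**Corollary.** *Under the hypotheses of Theorem 2, the BFGS algorithm gives $e_1=0$ or $\|E_1\|<\|E\|$. If the initial matrix is positive definite, this holds at every iteration until the minimum is reached.*

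*Proof.* Suppose $e_1\ne0$. Since $q_1^TBp=0$, only the last term of (1.2a) contributes to (1.6), so that

$$\eta=-\gamma\,(q_1^TBHy)^2. \tag{2.6}$$

For the BFGS algorithm $\gamma=0$, and (2.1) gives the first assertion. If $H$ is positive definite and $f\ne0$, then $t=f^THf/p^TAp>0$. The second assertion therefore follows by induction from Theorem 1. ∎

The notation $q_1$ is consistent with the subscript convention. The vectors $Kz_1=Kz+\sigma Kq$ and $(K_1-K)z_1$ both lie in the plane of $q$ and $q_1$, while $q^TK_1z_1=q^Tz_1=0$. Thus $K_1z_1$ is a multiple of $q_1$.

## 3. Examples

In both examples $A=I$ and $x^*=0$.

First take $H=\operatorname{diag}(1,0)$ and $x=(1,1)^T$. Then $t=1$, $p=y=Hy=(-1,0)^T$, and $H_1=H$ for every $\beta$. The matrix error is unchanged although $e_1=(0,1)^T$. Non-singularity, which Broyden's proof also uses, therefore cannot be dropped.

Next take

$$H=\begin{bmatrix}1&b\\ b&1\end{bmatrix},\qquad x=\begin{bmatrix}1\\ -b\end{bmatrix},\qquad 0<b<1. \tag{3.1}$$

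Then $q=(1,0)^T$, $x_1=(0,-b)^T$ and $H_1=\operatorname{diag}(1,1+\eta)$, where $\eta=(\beta-1)b^2$. Thus

$$\|E\|^2=2b^2,\qquad \|E_1\|^2=\eta^2. \tag{3.2}$$

Any prescribed non-zero value of $\eta$ consequently increases the error when $b$ is small enough.

## 4. Discussion

To obtain Theorem 2 by the projection argument one must take the following steps.

1. Put the BFGS update in product form and deduce that its error is $PEP$.
2. Write the general update as the BFGS update plus a matrix of rank at most one.
3. Identify that matrix, after scaling, with $\eta q_1q_1^T$.
4. Expand $\|PEP+\eta q_1q_1^T\|^2$ and compare $\|PEP\|$ with $\|E\|$.

That argument also needs the change of variables and a proof of strictness, as ours does. The four listed steps, however, are all replaced by inspection of (2.4). The coefficients $\alpha$, $\beta$ and $\gamma$ do not appear in the proof of Theorem 2, and no product of updating matrices or trace identity is required.

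We turn now to uniqueness. In his introduction Broyden (1970b) describes the BFGS algorithm as the only member of the class that reduces the matrix error strictly monotonically. This assertion is not part of his Theorem 2, and it needs qualification. It is correct among algorithms that use a fixed value of $\eta$, by the corollary and (3.2). It is not correct among all rules for choosing $\beta$. Fletcher (1970) showed that the eigenvalues of $K$ move monotonically towards unity for every convex combination of the DFP and BFGS updates, and strict decrease of the norm follows quickly from (2.5).

To see this, let $H$ be positive definite, $e_1\neq0$ and $0\le\beta\le1/(tp^Ty)$. Since $q_1^TBHy=\sigma b$ and $y^THy=\sigma^2(1+a)$, equations (2.6) and (1.2b) give

$$\eta=-(1-\beta t\,p^Ty)\,d,\qquad d=\frac{b^2}{1+a}>0,$$

so that $-d\le\eta\le0$. The right-hand side of (2.5) is convex in $\eta$ and negative at $\eta=0$. At $\eta=-d$ it equals

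$$-(a+d)^2-2d(1+c-d).$$

This too is negative, because the leading $2\times2$ block of $K$ has positive determinant $(1+a)(1+c-d)$. Hence $\|E_1\|<\|E\|$ throughout the interval, and in particular for the DFP algorithm.

## 5. Conclusions

On a strictly convex quadratic, a step that does not reach the minimum acts very simply on the matrix error, provided that the line search is exact, $H$ is non-singular and the update is defined. In a suitable basis it replaces the first row and column by zeros and adds $\eta$ to one diagonal entry. Broyden's inequality follows by summing squares, and it is strict because a non-zero entry has been removed. The argument relies on the Hessian being constant, and we make no claim about the matrix error for other functions.
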